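# The conditional moment algorithm for continuous unimodal functions: global convergence, and sharp thresholds in dimension n ≥ 3

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional moment algorithm of Wang, Liang, Feng and Ye maximizes a function $G$ by moving repeatedly to the centre of gravity of a ball of $G$-mass $\alpha_k$. Their convergence theorem is local, needs a continuous gradient, and asserts only that suitable masses exist. We treat positive continuous functions on a convex body in $\mathbb R^n$ and non-increasing masses $\alpha_k\to0$. A function is called unimodal if every point except the maximizer has a direction of locally uniform linear ascent.

For unimodal functions with a Dini modulus of continuity, we prove convergence to the maximizer from every initial point whenever $\sum\alpha_k^{2/n}=\infty$. The masses $\alpha_k=\alpha_0(k+1)^{-n/2}$ do the same for every continuous unimodal function. For $n\ge3$ both results are sharp: the first fails for every non-Dini modulus, and the second fails for every sequence $\alpha_k=o(k^{-n/2})$.

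## 1. Introduction

Derivative-free optimization is most needed when the objective function has no derivative. We study the problem

$$\max_{x\in D}G(x),\tag{1}$$

where $D\subset\mathbb R^n$ is compact and convex with non-empty interior, and $G$ is positive and continuous on $D$.

Wang, Liang, Feng and Ye [11] proposed replacing the current point by the centre of gravity of $G$ over a surrounding ball of mass $\alpha_k$. The iteration uses only integrals, but their analysis depends on derivatives. Their main result [11, Theorem 3.7] concerns a continuously differentiable unimodal function whose maximizer is an isolated critical point. For an initial point in a suitable upper level set, it gives *some* sequence $\{\alpha_k\}$ along which the iterates converge to the maximizer. That sequence depends on $G$ and is not explicit.

The iteration is a fixed-mass form of the mean shift of Fukunaga and Hostetler [6]. Chazal, Cohen-Steiner and Mérigot [3] related this form to descent on the distance to a measure. Yamasaki and Tanaka [12] proved convergence of mean shift on a fixed kernel density estimate under a Łojasiewicz property. Arias-Castro and Qiao [2] proved its consistency for small bandwidths and twice differentiable Morse densities.

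The optimization of irregular functions through shrinking averages goes back to Gupal and Norkin [7] and Ermoliev, Norkin and Wets [5]; see also Andrieu et al. [1]. Recently, Miasojedow and Zakrzewski [9] analysed a stochastic scheme of this kind for Borel objectives. With a slowly decreasing radius, they obtain a subsequence converging to a mollifier-stationary point. Control of the whole sequence is more delicate: even for Lipschitz functions, subgradient iterations can fail to approach stationary points [4].

In this paper we prove convergence of the whole sequence, from every initial point, under explicit conditions on the masses and without differentiability. Let $\alpha_k$ be non-increasing with limit zero, and let unimodality be understood as in Section 2.2. Our results include the following.

* On the unimodal functions with a given Dini modulus of continuity, for example any Hölder modulus, the algorithm always finds the maximizer if and only if $\sum\alpha_k^{2/n}=\infty$. For $n\ge3$ this statement is false for every non-Dini modulus.
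* The single sequence $\alpha_0(k+1)^{-n/2}$ works for all continuous unimodal functions. For $n\ge3$, no sequence $o(k^{-n/2})$ does.
* For any Dini continuous $G$, unimodal or not, $\sum\alpha_k^{2/n}=\infty$ implies that $G(x^k)$ converges and that all cluster points are stationary.

Section 2 describes the algorithm and the conditions on its parameters. Section 3 proves the convergence theorems and their converses. Examples are given in Section 4, and Section 5 concludes.

## 2. The conditional moment algorithm

### 2.1. The basic idea

For smooth $G$, one iteration resembles a gradient step with step size of order $\alpha_k^{2/n}$ [11, Theorem 3.8]. The partial sums of $\sum\alpha_k^{2/n}$ therefore measure elapsed time.

For rough $G$, the algorithm sees only an average at the scale $\alpha_k^{1/n}$. Each halving of that scale can lower the apparent height by the local oscillation of $G$. Convergence depends on whether enough time is spent climbing to recover these losses.

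### 2.2. The method

Extend $G$ by zero outside $D$, and let $B(x,d)$ denote the closed Euclidean ball. For $x\in D$ and $0<\alpha<\int G$, there is a unique $d=d(x,\alpha)$ with $\int_{B(x,d)}G=\alpha$. Set

$$T_\alpha x=\frac1\alpha\int_{B(x,d)}yG(y)\,dy.\tag{2}$$

We call $x\in D$ an *ascent point* if there are a unit vector $v$ and $\eta>0$ such that

$$G(y+tv)\ge G(y)+\eta t\qquad\text{for all }y\in D\cap B(x,\eta),\ 0\le t\le\eta.\tag{3}$$

All other points of $D$ are *stationary*. They form a closed set containing every local maximizer. At an interior point, stationarity means $\nabla G(x)=0$ if $G$ is $C^1$, and it means Clarke stationarity if $G$ is Lipschitz. We call $G$ *unimodal* if it has exactly one stationary point, which is then its maximizer $x^*$.

A *modulus* is a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We write $G\in C^\omega$ if $|G(x)-G(y)|\le C\omega(|x-y|)$ on $D$ for some $C$. Every continuous function lies in some $C^\omega$, and a Lipschitz function lies in all of them.

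Put $\omega_j=\omega(2^{-j})$. The modulus is *Dini* if $\int_0^1\omega(r)\,dr/r<\infty$, or equivalently $\sum_{j\ge0}\omega_j<\infty$.

### 2.3. The algorithm

A *schedule* is a positive non-increasing sequence $\alpha_k\to0$. We always assume $\int G>\alpha_0$. Given $x^0\in D$, the algorithm is

$$x^{k+1}=T_{\alpha_k}x^k.\tag{4}$$

This is the exact iteration analysed in [11, Section 3]. We write

$$\varepsilon_k=\alpha_k^{1/n},\qquad h_k=\varepsilon_k^2,\qquad d_k=d(x^k,\alpha_k),\qquad \Delta_k=x^{k+1}-x^k.$$

The steps at the $j$th dyadic scale, and the time spent there, are

$$I_j=\{k:2^{-j-1}<\varepsilon_k\le2^{-j}\},\qquad \tau_j=\sum_{k\in I_j}h_k.$$

A *window* is a finite interval $J$ of integers with $\sum_{j\in J}\tau_j\le1$. We use three conditions:

$$\sum_kh_k=\infty,\tag{S}$$

$$\sum_{j\in J,\ \tau_j>0}\omega_j\to0,\tag{A}$$

$$\sum_{j\in J}\sqrt{\tau_j\omega_j}\to0.\tag{B}$$

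The limits in (A) and (B) are uniform over windows $J$ as $\min J\to\infty$. Condition (A) implies (B) by the Cauchy–Schwarz inequality. For a Dini modulus, (A) holds for every schedule.

## 3. Theoretical properties of the method

Below, $c$ and $C$ are positive constants independent of the point and the mass, and $\varepsilon=\alpha^{1/n}$.

### 3.1. Approximate monotonicity

We begin with the size of the ball.

**Lemma 3.1.** *We have $T_\alpha x\in D$, $|T_\alpha x-x|\le d$ and*

$$c(\alpha/\max\nolimits_DG)^{1/n}\le d\le C(\alpha/\min\nolimits_DG)^{1/n},$$

*where $c,C$ depend only on $D$. The point $T_\alpha x$ depends continuously on $(x,G)$, with the uniform norm on $G$.*

**Proof.** The centre of gravity lies in the convex set $D\cap B(x,d)$. This set contains a copy of $D$ shrunk about $x$ by the factor $d/\operatorname{diam}D$, so its volume is comparable to $d^n$. Finally, the mass of a ball is continuous in $(x,d,G)$, and strictly increasing in $d$ until the ball covers $D$. This gives the continuity. □

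Our Lyapunov function is a rescaling of the squared distance to a measure [3]:

$$W(x,\alpha)=\alpha^{-1-2/n}\int_{B(x,d)}|y-x|^2G(y)\,dy.$$

It is bounded by Lemma 3.1. A second moment is minimized by using the nearest available mass, so

$$W(x,\alpha)=\min\Big\{\int|z|^2f(z)\,dz:\ 0\le f(z)\le G(x+\varepsilon z),\ \int f=1\Big\}.\tag{5}$$

The minimizer is $f(z)=G(x+\varepsilon z)\mathbf 1_{\{|z|\le d/\varepsilon\}}$.

Part (i) of the next lemma is the known descent property; compare [3] and the concentration step of [10]. Part (ii) controls a change of mass. A related logarithmic estimate for mollifiers, without the factor $\omega$, appears in [9, Lemma 3.1].

**Lemma 3.2.** *Let $G\in C^\omega$, $x\in D$, $0<\alpha'\le\alpha$ and $\varepsilon'=(\alpha')^{1/n}$. Then*

(i) $W(T_\alpha x,\alpha)\le W(x,\alpha)-|T_\alpha x-x|^2/\varepsilon^2$;

(ii) $W(x,\alpha')\le W(x,\alpha)+C\omega(\varepsilon)\min\{1,\log(\varepsilon/\varepsilon')\}$.

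**Proof.** The minimizer $f$ in (5) has mean $\bar z=(T_\alpha x-x)/\varepsilon$. The function $f(\cdot+\bar z)$ is feasible at $T_\alpha x$ and has second moment $W(x,\alpha)-|\bar z|^2$. This proves (i).

Since $\alpha^{1+2/n}W(x,\alpha)=\int_0^\alpha d(x,a)^2\,da$, we have

$$\alpha\,\partial_\alpha W=\alpha^{-1-2/n}\int_{D\cap B(x,d)}\big(d^2-(1+\tfrac2n)|y-x|^2\big)G(y)\,dy.$$

Replacing $G(y)$ by $G(x)$ changes the right side by at most $C\omega(\varepsilon)$. The resulting integral is non-negative. Indeed, each ray from $x$ meets $D\cap B(x,d)$ in a segment of length $l\le d$, and

$$\int_0^l\big(d^2-(1+\tfrac2n)r^2\big)r^{n-1}\,dr=\frac{(d^2-l^2)l^n}{n}\ge0.$$

Hence $W(x,\alpha')-W(x,\alpha)\le C\omega(\varepsilon)\log(\varepsilon/\varepsilon')$.

It remains to bound this difference by $C\omega(\varepsilon)$. Let $\Lambda^n$ be the ratio of the maximum to the minimum of $G$ on $D\cap B(x,d)$, so that $\Lambda\le1+C\omega(\varepsilon)$. If $\varepsilon/\varepsilon'\le\Lambda$, the logarithmic bound suffices.

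Otherwise $\Lambda^{-n}f(z/\Lambda)$ is feasible in (5) for $\alpha'$. Wherever it is positive, $x+\varepsilon'z$ lies on the segment from $x$ to $x+\varepsilon z/\Lambda$, and hence in $D\cap B(x,d)$. Thus $W(x,\alpha')\le\Lambda^2W(x,\alpha)$, which proves (ii). □

Next we compare $W$ with the following decreasing function of $G$:

$$U(x)=\frac n{n+2}\big(|B(0,1)|\,G(x)\big)^{-2/n}.$$

**Lemma 3.3.** *Let $x_i\to x$ in $D$ and $a_i\to0$. Then $\liminf W(x_i,a_i)\ge U(x)$. If $x$ is interior, or if $|T_{a_i}x_i-x_i|=o(a_i^{1/n})$, then $W(x_i,a_i)\to U(x)$.*

**Proof.** The convex sets $K_i=\{z\in B(0,1):x_i+d(x_i,a_i)z\in D\}$ have volumes bounded below. By Blaschke's selection theorem, we may assume that their indicators converge in $L^1$ to that of a convex body $K$. Then

$$W(x_i,a_i)\to G(x)^{-2/n}|K|^{-1-2/n}\int_K|z|^2\,dz\ge U(x),$$

with equality if $K=B(0,1)$. This equality holds when $x$ is interior.

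Under the other hypothesis, $\int_Kz\,dz=0$. Let $v=p-x\ne0$ with $p\in\operatorname{int}D$. For $y\in D$ near $x$, the segment $[y,y+v]$ lies in $D$. For large $i$, therefore, $\mathbf 1_{K_i}$ is non-decreasing along the chords of the unit ball in direction $v$. The same holds almost everywhere for $\mathbf 1_K$.

The integral of $(z\cdot v)\mathbf 1_K$ over such a chord is non-negative, and it vanishes only if $\mathbf 1_K$ is constant there. Thus $\partial_v\mathbf 1_K=0$ in the open ball, in the sense of distributions. These vectors $v$ span $\mathbb R^n$, so $K=B(0,1)$. □

Away from stationary points, the steps cannot be too short.

**Lemma 3.4.** *For every compact set $Q$ of ascent points there is $c_Q>0$ such that $|T_\alpha x-x|\ge c_Q\varepsilon^2$ for all $x\in Q$ and all sufficiently small $\alpha$.*

**Proof.** By compactness, we may assume that $x$ is within $\eta/2$ of a point satisfying (3). Take $\alpha$ so small that $d\le\eta/2$ and $2\eta d\le\min_DG$.

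Pair each $z\in B(0,d)$ having $z\cdot v>0$ with its reflection $z'=z-2(z\cdot v)v$. By (3), $x+z'\in D$ implies $x+z\in D$. Hence the set

$$E=\{z\in B(0,d):z\cdot v>0,\ x+z\in D\}$$

has volume at least $|D\cap B(x,d)|/2\ge cd^n$. On $E$ we have $G(x+z)-G(x+z')\ge2\eta\,z\cdot v$, whether or not $x+z'\in D$. Therefore

$$\alpha\,v\cdot(T_\alpha x-x)\ge2\eta\int_E(z\cdot v)^2\,dz\ge c\eta d^{n+2}.\qquad\square$$

### 3.2. Convergence of the method

The next theorem does not assume unimodality. The use of time windows and level crossings in its proof is familiar from stochastic approximation [8].

**Theorem 3.1.** *Let $G\in C^\omega$ and assume (S). Suppose that one of the following holds:*

(i) *$\omega$ is Dini;*

(ii) *(A) holds, and the set of values of $G$ at stationary points has empty interior.*

*Then, for every $x^0\in D$, the sequence $G(x^k)$ converges and every cluster point of $\{x^k\}$ is stationary.*

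**Proof.** Put $W_k=W(x^k,\alpha_k)$ and $U_k=U(x^k)$, and define

$$H_{k,l}=\sum_{k\le i<l}h_i,\qquad E_{k,l}=\sum_{k\le i<l}|\Delta_i|^2/h_i.$$

Lemma 3.2 gives

$$W_l+E_{k,l}\le W_k+\sum_{k\le i<l}e_i,\qquad e_i=C\omega(\varepsilon_i)\min\{1,\log(\varepsilon_i/\varepsilon_{i+1})\}.\tag{6}$$

Within a block $I_j$, all the logarithms except the last sum to at most $\log2$. Thus $\sum_{i\in I_j}e_i\le C\omega_j$.

If $H_{k,l}\le1$, the blocks strictly between the first and last ones met by $[k,l)$ form a window. For large $k$, any interval $[k,l)$ splits into at most $1+2H_{k,l}$ intervals of time at most one. Condition (A), which holds in both cases, therefore gives numbers $r_k\to0$ with

$$\sum_{k\le i<l}e_i\le r_k(1+H_{k,l})\qquad(l>k).\tag{7}$$

We claim that $W_k-U_k\to0$. The lower bound follows from Lemma 3.3 and compactness. For the upper bound, choose integers $N_k\to\infty$ so slowly that $k-N_k\to\infty$ and $N_k\varepsilon_{k-N_k}\to0$. By (6) and (7), some $i=i(k)\in[k-N_k,k)$ has $|\Delta_i|^2/h_i\le C/N_k$. Lemma 3.3 gives $W_i-U_i\to0$. Moreover $W_k\le W_i+o(1)$ and $|x^k-x^i|\to0$. This proves the claim.

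After enlarging $r_k$, still with $r_k\to0$, we obtain

$$U_l+E_{k,l}\le U_k+r_k(1+H_{k,l}).\tag{8}$$

In case (i), $\sum e_i<\infty$. Hence $W_k$ converges by (6), and so does $U_k$.

In case (ii), let $[a,b]$, $a<b$, contain no stationary value of $U$, and put $Q=U^{-1}([a,b])$. Suppose that $U_k\le a$, $U_l\ge b$, and $a<U_i<b$ for $k<i<l$. For large $k$, Lemma 3.4 and (8) give

$$b-a\le r_k(1+h_k)+(r_k-c_Q^2)H_{k+1,l}\le2r_k.\tag{9}$$

This is impossible for large $k$. If $U_k$ did not converge, it would cross some such interval upwards infinitely often. Hence $U_k$ converges in this case too.

Finally, suppose that a cluster point $x$ is an ascent point. Choose $R>0$ such that $Q=D\cap B(x,2R)$ consists of ascent points. Take a large $k$ with $|x^k-x|\le R$, and let $l>k$ be the first index with $x^l\notin Q$ or $H_{k,l}\ge1$. This index exists by (S), and $H_{k,l}\le2$.

Lemma 3.4 and the Cauchy–Schwarz inequality give $E_{k,l}\ge\min\{c_Q^2,R^2/2\}$. This contradicts (8), because $U_k$ converges. □

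### 3.3. Results for unimodal functions

We can now strengthen [11, Theorem 3.7].

**Theorem 3.2.** *Let $G\in C^\omega$, and let the schedule satisfy (S) and (A).*

(i) *If $G$ is unimodal, then $x^k\to x^*$ for every $x^0\in D$.*

(ii) *Suppose only that the maximizer $x^*$ is the sole stationary point in a level set $\{G\ge G_0\}$, where $G_0>0$. Let $x^0\in\operatorname{int}D$ satisfy $G(x^0)>G_0$. Then, for all sufficiently large $k_0$, the iterates with schedule $\{\alpha_{k+k_0}\}$ converge to $x^*$.*

**Proof.** Part (i) follows from Theorem 3.1.

For (ii), number the iterates from $k_0$. In the proof of (8), take $i=k_0$ whenever $k-N_k<k_0$, and use the interior case of Lemma 3.3. Then (8) holds with $\sup_{k\ge k_0}r_k\to0$ as $k_0\to\infty$.

Choose $[a,b]$ strictly between the initial value of $U$ and the value corresponding to $G_0$. By (9), for large $k_0$ this interval is never crossed. The iterates thus stay in $\{G\ge G_0\}$, and the rest of the proof applies within that set. □

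We turn to the converse.

**Theorem 3.3.** *Fix a modulus $\omega$ and a schedule. Suppose that (S) fails, or that $n\ge3$ and (B) fails. Then there are a unimodal $G\in C^\omega$ and a point $x^0\in D$ for which $x^k$ does not converge to $x^*$.*

In the main case, we place steep ramps in thin layers beside an invariant plane. They carry the iterates away from the maximizer and then become invisible as the balls shrink. Nearly flat strips delay each return until the next group of ramps can act.

**Proof.** *Step 1: the step formula.* Translate so that $0\in\operatorname{int}D$, and choose $\delta>0$ with $B(0,10\delta)\subset D$. If (B) fails, also take $\delta$ so small that there are arbitrarily late windows with $\sum_J\sqrt{\tau_j\omega_j}\ge2\delta$. Put

$$\gamma=10^{-4},\qquad \rho_m=10^{-5-2m}\delta\quad(m\ge0).$$

We take $G=N+g$ with $|g|\le1$. Fix $N\ge2$ so large that $\int G>\alpha_0$ and every radius $d_k$ is at most $\gamma\rho_0/10$. There are $a,a'>0$, independent of $g$, with

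$$4a2^{-j}\le d_k\le a'2^{-j}\qquad(k\in I_j).$$

If $B_k=B(x^k,d_k)\subset D$, then $\Delta_k=\alpha_k^{-1}\int_{B_k}(y-x^k)g(y)\,dy$. By integration by parts, a $C^1$ summand $f$ of $g$ contributes

$$\theta_k\langle\nabla f\rangle_k,\qquad \theta_k=\frac{|B(0,1)|d_k^{n+2}}{(n+2)\alpha_k}\in[c_1h_k,c_2h_k].\tag{10}$$

Here $\langle\cdot\rangle_k$ is the average over $B_k$ with weight $d_k^2-|y-x^k|^2$. The constants $c_1,c_2>0$ do not depend on $g$.

If (S) fails, take $g=-\nu|x|^2$ with $\nu>0$ small, and $|x^0|=\delta$. Then $x^{k+1}=(1-2\nu\theta_k)x^k$ has a non-zero limit. From now on, assume that (S) holds, $n\ge3$ and (B) fails.

*Step 2: the smooth part.* Write $x=(s,t,z)$ with $z\in\mathbb R^{n-2}$, and put $u=s+t$, $w=s-t$. We describe stage $m$ for even $m$. For odd $m$, all its objects are reflected through the origin.

Let $0\le\psi_m\le1$ be continuous, supported in $[-7\rho_m,-4\rho_m]$, and equal to one on $[-6\rho_m,-5\rho_m]$. For parameters $\lambda_m\in(0,1]$, define

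$$F(0)=0,\qquad F'(u)=u\Big(1-\sum_m(1-\lambda_m)\psi_m(u)\Big),$$

$$g_0=-\nu\big(F(u)+\tfrac32w^2+|z|^2\big).$$

Fix $\nu>0$, independently of $\lambda$, so small that $|g_0|\le1/2$ on $D$, $\nu c_2\le\gamma/100$, and $\mu_k:=\nu\theta_k\le\gamma/10$ for all $k$. By (10), the contribution of $g_0$ to a step is

$$\Delta s=-\mu_k(\langle F'\rangle_k+3w),\qquad \Delta t=-\mu_k(\langle F'\rangle_k-3w).\tag{11}$$

Equivalently, $\Delta u=-2\mu_k\langle F'\rangle_k$ and $\Delta w=-6\mu_kw$.

*Step 3: the ramps.* Fix a smooth non-decreasing $\varphi$ that is zero on $(-\infty,-3]$, is one on $[3,\infty)$, and has $\varphi'\ge1/5$ on $[-2,2]$. Fix a smooth $\chi\not\equiv0$ with $0\le\chi\le1$ and compact support in $(1,2)$. If $k\in I_j$ and $x^k$ lies in the plane $z=0$, then

$$\langle\chi(2^j|z|/a)\rangle_k\ge c_3>0,$$

with $c_3$ independent of $j$ and $g$. Put $M=5/(c_1c_3)$, and fix an integer $j_0$ with $a'2^{-j_0}\le a$.

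At stage $m$, write $\rho=\rho_m$, $q=s+2\rho$ and $b=t+\rho$. Then $u=q+b-3\rho$ and $w=q-b-\rho$. Define the planar regions

$$R_m=\{0.9\rho\le q\le3\delta,\ |b|\le q/10\},\qquad R_m'=\{0.95\rho\le q\le2\delta,\ |b|\le q/20\}.$$

Let $0\le\zeta_m(s,t)\le1$ be smooth, supported in $R_m$, and equal to one within distance $\rho/1000$ of $R_m'$.

Choose a late window $J=J_m$ on which the numbers $\ell_j=\sqrt{\tau_j\omega_j}$ sum to at least $2\delta$. Let its steps be $K_m\le k<L_m$, and put $L_{-1}=0$.

Discard the last $j_0$ indices of $J$ and those with $\ell_j<a'2^{-j}$. Since $\ell_j\le\sqrt{\omega_j}$, the discarded sum tends to zero as the window moves to infinity. From the remaining indices choose a set $J'$ with

$$\delta\le\sum_{j\in J'}\ell_j\le1.1\delta,$$

and reset $\ell_j=0$ on $J\setminus J'$. Define

$$\eta_m=\min\Big\{\frac{\gamma\rho}{100|J|},\ \frac12\min_{j\in J'}\ell_j\Big\},\qquad \sigma_j=7\nu c_2\tau_j,$$

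$$p_{\min J}=\rho,\qquad p_{j+1}=(1-3\sigma_j)p_j+\ell_j-\eta_m.\tag{12}$$

Since $\sum_J\sigma_j\le0.07\gamma$, we have $(1-\gamma/4)\rho\le p_j\le\rho+1.1\delta$ and $p_{\max J+1}\ge0.9\delta$. For $j\in J'$ set

$$P_j=M\omega_j\,\varphi\Big(\frac{q-p_j}{\ell_j}\Big)\,\chi\Big(\frac{2^j|z|}{a}\Big)\,\zeta_m(s,t).$$

Finally, let $P^{(m)}=\sum_{j\in J'}P_j$ and $g=g_0+\sum_mP^{(m)}$.

The windows are chosen successively and disjointly, together with lower bounds $\lambda_m^-$ for the parameters. We take $J_m$ so late that the following hold.

* **(a)** $3\ell_j\le\gamma\rho_m/4$ on $J_m$, and $d_k\le\gamma\rho_{m+1}/10$ for $k\ge K_m$.
* **(b)** On $J_m$ we have $M\omega_j\le1/2$, $\|\nabla\zeta_m\|_\infty\le2^j$ and $M\omega_j\|\nabla\zeta_m\|_\infty\le\nu\rho_m/2$.
* **(c)** For each $i<m$, the contributions of $P^{(m)}$ to the steps $k<L_i$ have total length at most $2^{-m}\eta_i$. This is possible because each is at most $C\omega_{\min J_m}$.
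* **(d)** With $\lambda_*=\min\{1,\lambda_0^-,\dots,\lambda_{m-1}^-\}$, we have $\nu c_1\sum_{L_{m-1}\le k<K_m}h_k\ge1+2\delta/(\lambda_*\rho_m)$. This is possible by (S).

Then choose $\lambda_m^-\in(0,1)$ with

$$\lambda_m^-\,\nu c_2\sum_{k<K_m}h_k\le1/120.\tag{13}$$

None of these choices depends on $\lambda$. By (a), $P^{(m)}$ vanishes where $q\le(1-\gamma/2)\rho$, and its factors $\varphi$ are constant where $q\ge1.2\delta$.

*Step 4: regularity and unimodality.* We have $0\le P_j\le M\omega_j$ and $|\nabla P_j|\le C2^j\omega_j$. By concavity of $\omega$,

$$|P_j(x)-P_j(y)|\le C\omega_j\min\{1,2^j|x-y|\}\le C\omega(|x-y|).$$

The supports of the $P_j$ are disjoint, so $G\in C^\omega$ and $|g|\le1$.

We claim that $\partial_tg_0=\nu(3w-F'(u))\ge\nu q$ over $R_m$. In that region, $3w-u=2q-4b\ge1.6q$. If $q\le2\rho$, then $u\in[-2.19\rho,-0.8\rho]$, where $F'(u)=u$. If $q\ge2\rho$, then $3w\ge1.2q$ and $F'(u)\le\max\{u,0\}$. This proves the claim.

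By (b), $|\partial_tP^{(m)}|\le\nu\rho_m/2$. Now let $x\in D\setminus\{0\}$. There are three cases.

If $x$ is in the support of some $P_j$, then $g$ is $C^1$ near $x$ and $\partial_tg(x)\ne0$. Thus $x$ is an ascent point.

If $x$ is a limit of these supports but lies in none, then $z=0$ and $|t|\le|s|/10$. By symmetry assume $s>0$. Then $\partial_tg_0(x)\ge\nu(2s-4t)>0$, and only stages with large even $m$ meet a small neighbourhood of $x$. A line parallel to the $t$-axis meets at most one support. So (3) holds in the $t$-direction.

Otherwise $g=g_0$ near $x$, and $x\cdot\nabla g_0(x)<0$. Then (3) holds with $v=-x/|x|$. This includes boundary points, since $0\in\operatorname{int}D$.

Hence $G$ is unimodal with $x^*=0$, for every $\lambda$.

*Step 5: choice of the delays.* Start at $x^0=(-\delta,0,0)$. Using the coordinate $q$ of stage $m$, set

$$\Theta_m(\lambda)=\max_{L_{m-1}\le k\le K_m}q(x^k)-(1+\gamma)\rho_m.$$

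On $\prod_m[\lambda_m^-,1]$ with the product topology, $G$ depends continuously on $\lambda$ in the uniform norm. Each $\Theta_m$ is therefore continuous by Lemma 3.1.

By the Schauder–Tychonoff theorem, a continuous self-map of a product of compact intervals has a fixed point. Apply this to the map that sends $\lambda_m$ to the projection of $\lambda_m-\Theta_m(\lambda)$ onto $[\lambda_m^-,1]$. We obtain a $\lambda$ such that, for all $m$,

$$\Theta_m>0\ \Rightarrow\ \lambda_m=\lambda_m^-,\qquad \Theta_m<0\ \Rightarrow\ \lambda_m=1.\tag{14}$$

*Step 6: the orbit.* For this $\lambda$, we prove by induction on $m$ that at time $L_{m-1}$, after reflection if $m$ is odd,

$$z=0,\qquad -3\delta\le u\le-\delta/2,\qquad -3\delta\le w\le0.\tag{15}$$

This holds for $m=0$. Assume it for $m$, write $\eta=\eta_m$, and consider the steps $L_{m-1}\le k<L_m$.

The estimates below keep the iterates in $B(0,4\delta)$, so the balls lie in $D$. Since $g$ is even in $z$, the iterates stay in the plane $z=0$. Ramps of earlier stages miss the balls by the choice of $j_0$. By (c), later stages contribute errors $\xi_k$ with $\sum|\xi_k|\le\eta\le\gamma\rho/100$. Also $d_k\le\gamma\rho/10$.

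*The approach.* Let $k'$ be the first index from $L_{m-1}$ on with $u\ge-3\rho$. Let $k''$ be the first with $q\ge(1-2\gamma)\rho$. For now we follow the orbit only up to $\min\{k'',K_m\}$. Before that time $P^{(m)}$ vanishes on the balls.

By (11), $w\le2\eta$. Hence $q<0.6\rho$ while $u<-3\rho$, so $k''$ cannot precede $k'$.

Before $k'$ we have $u_k\le\langle F'\rangle_k\le0$, and therefore $u_{k+1}\le(1-2\mu_k)u_k+2|\xi_k|$. If $k'$ is reached, it follows that

$$\prod_{L_{m-1}\le k<k'}(1-2\mu_k)\le8\rho/\delta.$$

Since $1-6\mu\le(1-2\mu)^3$, from $k'$ on we have

$$|w|\le3\delta(8\rho/\delta)^3+2\eta\le\gamma\rho.\tag{16}$$

In particular $u<-2\rho$ before $k''$, and $u$ never falls below $-3\delta-2\eta$.

Suppose that $\lambda_m=\lambda_m^-$. By (13), the steps before $K_m$ that start with $u\in[-5.9\rho,-5.1\rho]$ change $u$ by at most $\rho/10+2\eta$ in total. Any single step changes $u$ by at most $2d_k$. This interval is therefore not crossed by time $K_m$, so $\Theta_m<0$. In view of (14), we always have $\Theta_m\le0$.

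Suppose that $\lambda_m=1$. Before $k''$ we then have $\Delta u\ge2\lambda_*\rho\mu_k-2|\xi_k|$, so the corresponding $\mu_k$ sum to at most $2\delta/(\lambda_*\rho)$. By (d),

$$k''<K_m\qquad\text{and}\qquad\sum_{k''\le k<K_m}\mu_k\ge1.\tag{17}$$

By (14), either $\Theta_m=0$ or $\lambda_m=1$. In both cases $k''\le K_m$. At time $k''$ we have $(1-2\gamma)\rho\le q\le\rho$, and (16) gives $|b|\le3\gamma\rho$.

*Confinement.* We claim that $(s_k,t_k)\in R_m'$ whenever $k''\le k\le L_m$ and $\sum_{k''\le i<k}\mu_i\le10\gamma$.

At a point of $R_m'$, we have $\zeta_m=1$ on the ball. Each ramp of stage $m$ therefore adds a non-negative amount to $q$ and nothing to $b$. Also $|u|+2d_k\le3q$ and $|w|\le1.1q$, so each component in (11) is at most $7\mu_kq$ in absolute value.

If the claim holds before $k$, these facts give $q_k\ge0.993q_i-\eta\ge0.99q_i$ for $k''\le i<k$. Hence

$$q_k\ge0.98\rho,\qquad |b_k|\le3\gamma\rho+0.007q_k/0.99+\eta<q_k/20.$$

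A step in which a ramp of stage $m$ contributes ends with $q\le1.3\delta$. Thus $q_k\le e^{0.007}(1.3\delta+\eta)<2\delta$, and the claim follows by induction.

*Timing.* Up to time $K_m$ we have $q\le(1+\gamma)\rho$. At such points of $R_m'$, $F'(u)=u$ on the ball, and so

$$\Delta q\ge\mu_k(6\rho-4q+2b)-|\xi_k|\ge\mu_k\rho-|\xi_k|.\tag{18}$$

Therefore $\sum_{k''\le i<k}\mu_i\le4\gamma$ as long as $k\le K_m$ and confinement applies. Each $\mu_i$ is at most $\gamma/10$, so confinement and this bound persist until $K_m$. This excludes (17).

Hence $\Theta_m=0$, and (18) gives $q(x^{K_m})\ge(1+\gamma)\rho-\eta\ge\rho$. The window adds at most $\gamma/100$ to $\sum\mu_i$, so confinement lasts until $L_m$.

*Transport by the ramps.* We show that $q\ge p_j$ at the beginning of each block $I_j$, $j\in J$, and $q\ge p_{j+1}$ at its end. The first inequality holds for $j=\min J$. For two times $i\le k$ in the block, including its end, we have

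$$q_k\ge(1-\sigma_j)q_i-\eta.\tag{19}$$

If $\ell_j\le2\sigma_jp_j$, then (19) and (12) give the required bound at once.

Otherwise $j\in J'$, and (19) gives $q\ge p_j-\ell_j$ throughout the block. If $q$ reaches $p_j+\ell_j$, then (19) again suffices, since $\ell_j\le p_j$.

If it does not, every ball lies in $\{|q-p_j|\le2\ell_j\}$, because $d_k\le\ell_j$. By (10), the total contribution of $P_j$ to $q$ is then at least

$$c_1\tau_j\,\frac{M\omega_jc_3}{5\ell_j}=\ell_j.$$

The other terms subtract at most $2\sigma_jp_j+\eta$. So the block ends with $q\ge p_{j+1}$ in this case as well.

At time $L_m$ the iterate is thus in $R_m'$ with $q\ge0.9\delta$. It satisfies $\delta/2\le u\le3\delta$ and $0\le w\le3\delta$, which is (15) for $m+1$. Consequently $|u(x^{L_m})|\ge\delta/2$ for all $m$, and $x^k$ does not tend to $x^*=0$. □

We now combine the two directions. Say that a schedule *succeeds on $C^\omega$* if $x^k\to x^*$ for every unimodal $G\in C^\omega$ with $\int G>\alpha_0$ and every $x^0\in D$.

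**Theorem 3.4.**

(i) *If $\omega$ is Dini, a schedule succeeds on $C^\omega$ if and only if $\sum\alpha_k^{2/n}=\infty$. If $\omega$ is not Dini and $n\ge3$, some schedule with $\sum\alpha_k^{2/n}=\infty$ does not succeed.*

(ii) *Let $n\ge3$. Suppose that the ratios $\omega_j/\tau_j$, taken over $\tau_j>0$, are bounded above or bounded away from zero. Then the schedule succeeds on $C^\omega$ if and only if (S) and (A) hold. If the ratios have a limit in $[0,\infty]$, it succeeds if and only if (S) holds and the limit is zero.*

(iii) *For $0<\beta\le n/2$, the schedule $\alpha_0(k+1)^{-\beta}$ succeeds on every $C^\omega$, and hence for all continuous unimodal functions. If $n\ge3$, every schedule with $\alpha_k=o(k^{-n/2})$ fails for some continuous unimodal function.*

**Proof.** We start with (ii). If the ratios are bounded above, then $\omega_j\le C\sqrt{\tau_j\omega_j}$ whenever $\tau_j>0$. So (A) and (B) are equivalent, and Theorems 3.2 and 3.3 apply.

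If the ratios are bounded away from zero, then $\tau_j\to0$. Under (S) there are arbitrarily late windows of time at least $1/2$, and on these $\sum\sqrt{\tau_j\omega_j}\ge c$. Thus (A) and (B) both fail, and Theorem 3.3 applies. If the ratios tend to zero, (A) holds by the definition of a window. This proves (ii).

The first assertion of (i) follows from Theorems 3.2 and 3.3. If $\omega$ is not Dini, use the value $\varepsilon_k=2^{-j}$ exactly $\lceil4^j\omega_j\rceil$ times for each $j\ge0$. Since $\omega_j\ge c2^{-j}$, we get $\omega_j/\tau_j\to1$. Then (S) holds, but the schedule does not succeed, by (ii).

For the power schedule in (iii), $\tau_j$ is comparable to $2^{j(n/\beta-2)}$ for large $j$. Thus (S) and (A) hold for every modulus.

Finally, let $\alpha_k=o(k^{-n/2})$. For a non-empty block with last index $k$, we have $\tau_j\le4(k+1)h_k$, so $\tau_j\to0$. Let $\omega$ be the least concave majorant of $r\mapsto\sup\{\tau_j:2^{-j}\le r\}$. It is a modulus with $\omega_j\ge\tau_j$, and the proof of (ii) shows that the schedule does not succeed on $C^\omega$. □

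## 4. Examples

### 4.1. Objective functions

Every positive continuous concave function with a unique maximizer is unimodal, even if the maximizer lies on $\partial D$. To obtain (3) at $x\ne x^*$, take the direction towards an interior point with a larger value.

On the cube $[-1,1]^n$, consider also

$$G(x)=N-\sum_{i=1}^n\big(|x_i|+f_i(|x_i|)\big),$$

where the $f_i$ are continuous and non-decreasing and $N$ is large. This function is unimodal: at $x\ne0$, move any non-zero coordinate towards zero. The $f_i$ may have cusps or be Cantor functions. Such objectives are outside the scope of [11], but Theorem 3.4(iii) gives convergence from every initial point.

### 4.2. Logarithmic moduli and schedules

Let $n\ge3$. Take $\omega(r)=(\log(1/r))^{-a}$ near zero, with $a>0$, and let

$$\alpha_k=\big(k(\log k)^b\big)^{-n/2}$$

for large $k$, with $b\in\mathbb R$. Then $\omega_j$ is comparable to $j^{-a}$ and $\tau_j$ is comparable to $j^{-b}$. By Theorem 3.4(ii), the schedule succeeds on $C^\omega$ exactly when

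$$b\le1\qquad\text{and}\qquad b<a.$$

## 5. Conclusion

For positive unimodal functions on a convex body, the conditional moment algorithm needs neither differentiability nor a good initial point, and its masses can be fixed in advance. In dimension at least three, the Dini condition is exactly the regularity under which every schedule with $\sum\alpha_k^{2/n}=\infty$ succeeds. In those dimensions, $k^{-n/2}$ is the critical decay for merely continuous objectives.

Two questions remain open. Our construction for the necessity of (B) does not cover dimension two. For non-Dini moduli, a gap remains between (A) and (B) when the ratios $\omega_j/\tau_j$ accumulate at both zero and infinity.
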